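\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\medx}{\mathrm{med}\,x}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\allowdisplaybreaks

\title{The sharp Hotelling--Solomons inequality for the Tukey median}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $n\geq d+2$ points in $\R^d$ with nonsingular covariance matrix, ties being allowed, we find the least upper bound of the Mahalanobis distance between the mean and the Tukey median, defined as the centroid of the deepest region. For $n>d^2-d$ it is $\{(n-q)/q\}^{1/2}$, where $q=\lceil (n+d)/(d+1)\rceil$. The case $d=1$ is Maruyama's sharpening of the Hotelling--Solomons inequality. For $d\geq3$ this formula fails at $n=d^2-d$, and we give the exact constant for all the remaining sample sizes as well.
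\end{abstract}

\section{Introduction}
\label{sec:intro}
Let $x_1,\dots,x_n$ be points of $\R^d$, not necessarily distinct, with $n\geq d+2$. Write
\[
 \bar x=\frac1n\sum_{i=1}^n x_i,\qquad S=\frac1n\sum_{i=1}^n(x_i-\bar x)(x_i-\bar x)^\top .
\]
The depth of $p\in\R^d$ is the least number of sample points, counted with multiplicity, in a closed halfspace containing $p$. The points of maximal depth form a compact convex set. Its centroid, taken within its affine hull, is the Tukey median $\medx$ \citep{Tukey,DG}. It is affine equivariant, and for $d=1$ it is the usual median, including the midpoint convention for even $n$. When $S$ is nonsingular, we put
\[
 \delta=\bigl\{(\medx-\bar x)^\top S^{-1}(\medx-\bar x)\bigr\}^{1/2}.
\]

For $d=1$, \cite{HS} proved $\delta\leq1$. \cite{Maruyama} gave the attainable bound
\begin{equation}\label{eq:line}
 \delta^2\leq
 \begin{cases}
  (n-1)/(n+1) & n\text{ odd},\\
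  (n-2)/(n+2) & n\text{ even}.
 \end{cases}
\end{equation}
The odd case was stated by \cite{Majindar}. It is contained in the inequality of \cite{Boyd} and \cite{Hawkins},
\begin{equation}\label{eq:BH}
 z_{n-j+1}-\bar z\leq\Bigl(\frac{n-j}{j}\Bigr)^{1/2}s(z),
\end{equation}
for numbers $z_1\leq\dots\leq z_n$ with mean $\bar z$ and standard deviation $s(z)$ (with divisor $n$). Both cases of \eqref{eq:line} also follow from the bounds of \citet[Theorem 2.2]{WS} for averages of consecutive ordered values. \cite{VK} give versions of those bounds in terms of any even central moment.

In several dimensions, the distance from the mean to the geometric median, which is not affine equivariant, has been studied by \cite{MS}, among others. For the Tukey median, a first bound comes from two classical facts. Define integers $k$, $r$ and $q$ by
\begin{equation}\label{eq:kr}
 n=(d+1)k+1+r,\quad 0\leq r\leq d,\qquad
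 q=\Bigl\lceil\frac{n+d}{d+1}\Bigr\rceil=
 \begin{cases}k+1&r=0,\\ k+2& r\geq1.\end{cases}
\end{equation}
Then $k\geq1$. The centerpoint theorem of \cite{Rado} says that the maximal depth is at least $k+1$. Applying \eqref{eq:BH} to each projection of the sample therefore gives
\begin{equation}\label{eq:base}
 \delta^2\leq\frac{n}{k+1}-1\leq d .
\end{equation}
We know of no better bound in the literature for $d\geq2$. However, \eqref{eq:base} makes no use of the centroid, and for $d=1$ and even $n$ it gives only $\delta\leq1$.

Our main result gives the best constant for every $d$ and every $n\geq d+2$. It shows that \eqref{eq:base} is sharp for $r=0$ and for none of the other $d$ residues.

\begin{thm}\label{thm:main}
Let $n\geq d+2$ and let $S$ be nonsingular. Then $\delta^2\leq n\lambda-1$, where
\begin{equation}\label{eq:lambda}
 \lambda=
 \begin{cases}
  \dfrac1q & r=0\text{ or }d\leq k+1,\\[2ex]
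  \max\Bigl\{\dfrac1q,\ \dfrac{1}{(d+1)^2}\Bigl(\dfrac{d^2}{k+1}+\dfrac1r\Bigr)\Bigr\} & r\geq1\text{ and }d>k+1,
 \end{cases}
\end{equation}
and no smaller constant is valid. More precisely:
\begin{enumerate}
\item[(i)] If $\lambda=1/q$, equality holds when $q$ points lie at one vertex of a $d$-simplex and the others are divided as evenly as possible among the remaining vertices.
\item[(ii)] If $\lambda>1/q$, the bound is approached but never attained.
\item[(iii)] We have $\lambda=1/q$ whenever $n>d^2-d$, whereas $\lambda>1/q$ for $n=d^2-d$ and $d\geq3$.
\item[(iv)] If $r=0$ or $k\geq2d$, the constant is best possible even among samples in general position.
\end{enumerate}
\end{thm}

For $d=1$ the bound is exactly \eqref{eq:line}. For six points in $\R^2$ and in $\R^3$, the suprema of $\delta^2$ are $1$ and $17/16$, while \eqref{eq:base} gives $2$ in both cases.

Theorem \ref{thm:main} rests on a bound that involves no moments. For $z_1\leq\dots\leq z_n$, let
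\[
 W(z)=\frac{z_{dk+1}+d\,z_{n-k}}{d+1},\qquad U(z)=\max\{z_{n-k-1},\,W(z)\}.
\]

\begin{thm}\label{thm:proj}
Let $n\geq d+2$ and $v\in\R^d\setminus\{0\}$.
\begin{enumerate}
\item[(i)] If $z_1\leq\dots\leq z_n$ are the ordered values of $v^\top x_1,\dots,v^\top x_n$, then $v^\top\medx\leq U(z)$.
\item[(ii)] Let $z_1\leq\dots\leq z_n$ be given, and assume that $r<d$ or $z_{dk+1}=z_{n-k-1}$. Then $U(z)$ is the supremum of $v^\top\medx$ over all samples with $v^\top x_i=z_i$ for every $i$. If $r\geq1$ and $W(z)>z_{n-k-1}$, samples with nonsingular $S$ suffice.
\end{enumerate}
\end{thm}

Lower bounds follow on replacing $v$ by $-v$. Thus, unless $d+1$ divides $n$, no function of the projected sample gives a better bound than $U$. When $d+1$ divides $n$, we do not know whether the extra assumption in (ii) can be dropped. It causes no loss in Theorem \ref{thm:main}, or in the following extension to other measures of spread.

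\begin{thm}\label{thm:scale}
Let $n\geq d+2$, and let $\sigma$ be a permutation invariant seminorm on $\R^n$ that vanishes exactly on the constant vectors. Let $\chi$ consist of $n-q$ zeros and $q$ ones. Let $\zeta(t)$ consist of $dk$ zeros, $r$ entries equal to $t$, and $k+1$ ones. The smallest $C$ such that
\[
 |v^\top(\medx-\bar x)|\leq C\,\sigma(v^\top x_1,\dots,v^\top x_n)
\]
for all samples and all $v$ is $\max\{C_1,C_2\}$, where
\[
 C_1=\frac{1-q/n}{\sigma(\chi)},\qquad
 C_2=\max_{0\leq t\leq1}\frac{1}{\sigma(\zeta(t))}\Bigl(\frac{t+d}{d+1}-\frac{rt+k+1}{n}\Bigr).
\]
If $r=0$ or $n\geq d^2$, this constant is $C_1$.
\end{thm}

For example, $\sigma(z)=(n^{-1}\sum|z_i-\bar z|^p)^{1/p}$ with $p\geq1$ gives
\[
 C_1=\Bigl(\frac{n(n-q)^{p-1}}{q(n-q)^{p-1}+q^p}\Bigr)^{1/p}.
\]
For $d=1$ and even $p$, this is the bound that \citet[Theorem 2.1]{VK} yields for the median.

The upper bound in Theorem \ref{thm:proj} uses two known tools. One is the Minkowski--Radon inequality for centroids \citep[see][]{BF}. The other is the proof of the centerpoint theorem by Helly's theorem, with one extra halfspace; a similar device appears in \cite{MR}. Most of the work goes into showing that both steps can be nearly tight for the same sample. Section \ref{sec:main} deduces Theorem \ref{thm:main} from Theorem \ref{thm:proj}, and Sections \ref{sec:proj} and \ref{sec:scale} prove the other two theorems.

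\section{Proof of Theorem \ref{thm:main}}
\label{sec:main}
Let $D_j$ be the set of points of depth at least $j$. A point lies outside the convex hull of a finite set if and only if some closed halfspace contains the point and misses the set. Hence
\begin{equation}\label{eq:hull}
 D_j=\bigcap_{|I|=j-1}\conv\{x_i:i\notin I\},
\end{equation}
where $I$ runs over subsets of $\{1,\dots,n\}$.

For $v\neq0$, let $z$ be the ordered vector of the values $v^\top x_i$. Since $s(z)^2=v^\top Sv$,
\begin{equation}\label{eq:dual}
 \delta=\max_{v\neq0}\frac{v^\top\medx-\bar z}{s(z)}.
\end{equation}
If $\omega\in\R^n$ is nonconstant and its entries sum to one, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
 \omega^\top z-\bar z=\sum_{i=1}^n\Bigl(\omega_i-\frac1n\Bigr)(z_i-\bar z)\leq(n\|\omega\|^2-1)^{1/2}s(z).
\end{equation}
For nonconstant $z$, equality holds exactly when $z$ is a positive multiple of $\omega$ plus a constant vector.

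Let $\alpha$ consist of $n-q$ zeros followed by $q$ entries $1/q$. Then $\|\alpha\|^2=1/q$ and $z_{n-q+1}\leq\alpha^\top z$. We distinguish three cases:
\[
 \begin{cases}
 \text{Case I}& r=0,\\
 \text{Case II}& r\geq1\text{ and }d\leq k+1,\\
 \text{Case III}& r\geq1\text{ and }d>k+1.
 \end{cases}
\]

In Case I, $dk+1=n-k=n-q+1$, so $U(z)=z_{n-q+1}$. In Case II, $dk+1\leq n-k-1=n-q+1$. Shifting weight to the larger entry, as \cite{Maruyama} does for $d=1$, we get
\[
 W(z)\leq\frac{z_{n-k-1}+d\,z_{n-k}}{d+1}\leq\frac{z_{n-k-1}+(k+1)z_{n-k}}{k+2}\leq\alpha^\top z .
\]
Therefore
\begin{equation}\label{eq:easy}
 U(z)\leq\alpha^\top z\qquad\text{in Cases I and II}.
\end{equation}
In Case III, put
\[
 \beta=\frac1{d+1}\Bigl(\underbrace{0,\dots,0}_{dk},\ \underbrace{\frac1r,\dots,\frac1r}_{r},\ \underbrace{\frac d{k+1},\dots,\frac d{k+1}}_{k+1}\Bigr).
\]
Then $W(z)\leq\beta^\top z$, so $U(z)\leq\max\{\alpha^\top z,\beta^\top z\}$. Moreover $\|\beta\|^2$ is the second term of the maximum in \eqref{eq:lambda}. In all three cases, Theorem \ref{thm:proj}(i), \eqref{eq:dual} and \eqref{eq:CS} give $\delta^2\leq n\lambda-1$.

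\medskip
For (i), take the vertices to be $0$ and the coordinate vectors $e_1,\dots,e_d$, with $q$ points at $0$. By \eqref{eq:kr}, each $e_j$ carries at least $k$ and at most $q-1$ points, so $S$ is nonsingular. The origin has depth at least $q$. If the $j$th coordinate of $p$ is nonzero, one of the two closed halfspaces bounded by the hyperplane through $p$ orthogonal to $e_j$ contains no vertex except possibly $e_j$. Thus $D_q=\{0\}$ and $\medx=0$. The direction $v=-(1,\dots,1)^\top$ gives $\delta^2\geq n/q-1$.

\medskip
For (ii), we are in Case III with $\lambda=\|\beta\|^2$. Since $1/r\leq1<d/(k+1)$, the vector $z=\beta$ is ordered and satisfies
\[
 z_{dk+1}=z_{n-k-1}<W(z)=\beta^\top z .
\]
Theorem \ref{thm:proj}(ii) and the equality case of \eqref{eq:CS} show that $\delta^2$ comes arbitrarily close to $n\lambda-1$.

Suppose that some sample attains this value, and let $v$ attain the maximum in \eqref{eq:dual}. Since $\lambda>1/q$, we have $v^\top\medx>z_{n-k-1}$, so the deepest region is $D_{k+1}$. Equality must hold in
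\[
 v^\top\medx\leq W(z)\leq\beta^\top z
\]
and in \eqref{eq:CS} with $\omega=\beta$. The latter gives $z_{n-k-1}<z_{n-k}=z_n$. On $D_{k+1}$, the maximum of $v^\top p$ is at most $z_{n-k}$, and the minimum is at most $z_{dk+1}$ by Lemma \ref{lem:helly} below. The equality statement of Lemma \ref{lem:centroid} below then shows that $D_{k+1}$ meets the hyperplane $v^\top p=z_n$ in a set of dimension $d-1\geq1$. But this supporting hyperplane contains exactly $k+1$ sample points. Deleting $k$ of them in \eqref{eq:hull} shows that the intersection has at most one point, a contradiction.

\medskip
For (iii), only Case III matters, and there $1\leq k\leq d-2$. Since $d^2-d=(d+1)(d-2)+2$, the condition $n\geq d^2-d$ forces $k=d-2$ and $q=d$. Also $r=1$ exactly when $n=d^2-d$. A direct calculation gives
\[
 d(d+1)^2\Bigl(\|\beta\|^2-\frac1q\Bigr)=\frac1{d-1}+\frac dr-d .
\]
As $d\geq3$, this is positive for $r=1$ and negative for $r\geq2$.

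\medskip
For (iv), we have $\lambda=1/q$. The median is continuous when $d=1$, so let $d\geq2$. It suffices to approximate the sample in (i) by samples in general position with $D_q\neq\emptyset$. Indeed, by \eqref{eq:hull}, every limit point of their medians lies in the region $D_q=\{0\}$ of the limiting sample, so $\delta^2\to n/q-1$. If $r=0$, then $D_q$ is never empty, and there is nothing more to prove.

Let $r\geq1$ and $k\geq2d$. Write $q=k+2=m_1+m_2$ with $|m_1-m_2|\leq1$, so that $m_j+d-1\leq k$. The lemma of \cite{Gale} states that, for each $m\geq1$, there are $2m+d-1$ nonzero vectors in $\R^d$ such that every open halfspace with $0$ on its boundary contains at least $m$ of them. This property is preserved by invertible linear maps, by positive rescaling of individual vectors and, by compactness, by small perturbations. We may thus assume that any $d$ of the vectors are independent. A nonzero linear form vanishing on $d-1$ of them is positive on $m$ others, so a nearby form is positive on $m+d-1$ of them.

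For $j=1,2$, take such a system with $m=m_j$. Change coordinates so that this form is the $j$th coordinate, shrink the other coordinates, and rescale the vectors. In this way $m_j+d-1$ of them come arbitrarily close to $e_j$, and the other $m_j$ come arbitrarily close to $0$. Substitute the two systems for the corresponding points of the sample in (i), and perturb slightly into general position. The origin still has depth at least $m_1+m_2=q$, as required. \qed

\section{Proof of Theorem \ref{thm:proj}}
\label{sec:proj}
By the definition of depth, $v^\top p\leq z_{n-j+1}$ for every $p\in D_j$. If $D_{k+2}\neq\emptyset$, then $\medx\in D_{k+2}$, and hence $v^\top\medx\leq z_{n-k-1}$. Otherwise Lemma \ref{lem:helly} below shows that $D_{k+1}$ is the deepest region and that
\[
 \min_{p\in D_{k+1}}v^\top p\leq z_{dk+1},\qquad \max_{p\in D_{k+1}}v^\top p\leq z_{n-k}.
\]
Lemma \ref{lem:centroid} below gives $v^\top\medx\leq W(z)$. This proves (i).

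We turn to (ii). For $d=1$, $U(z)$ is the median of $z$, so assume $d\geq2$. By affine equivariance, we may choose any convenient $v\neq0$ and add a constant to all the $z_i$. There are two cases:
\[
 \begin{cases}
 \text{Case A}& r=0\text{ or }W(z)\leq z_{n-k-1},\\
 \text{Case B}& r\geq1\text{ and }W(z)>z_{n-k-1}.
 \end{cases}
\]

In Case A, $U(z)=z_{n-q+1}$, and we normalize this value to $0$. Let $N_+$, $N_-$ and $N_0$ count the positive, negative and zero entries of $z$. Then
\[
 N_+\leq q-1,\qquad N_-\leq n-q\leq d(q-1).
\]
Take $v=(1,\dots,1)^\top$ and $x_i=z_ie_{j(i)}$. Here the positive entries are assigned to the axes in the cyclic order $1,2,\dots,d,1,2,\dots$, and so, separately, are the negative entries. Each open half-axis carries at most $q-1$ points. Using halfspaces orthogonal to the axes, we see that every $p\neq0$ has depth at most $q-1$.

The sample contains $\min\{N_+,N_-\}$ disjoint pairs of points on opposite half-axes. A closed halfspace containing $0$ contains a point of each pair. So the depth of $0$ is at least
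\[
 N_0+\min\{N_+,N_-\}\geq\min\{q,\,n-q+1\}=q,
\]
where the last equality uses \eqref{eq:kr}, $d\geq2$ and $k\geq1$. Thus $\medx=0$, and the bound is attained.

\medskip
In Case B, put
\[
 a=z_{dk+1},\qquad c=z_{dk+r}=z_{n-k-1},\qquad b=z_{n-k},
\]
so that $a\leq c<b$. We construct samples whose deepest regions tend to a pyramid with apex at height $a$ and base at height $b$.

Let $E=\{y\in\R^d:\sum_i y^{(i)}=0\}$, where superscripts denote coordinates. We identify the sample space with $\R\times E$ and take $v^\top(t,y)=t$. Define
\[
 u_i=e_i-\frac1d(1,\dots,1)^\top\in E,\qquad
 w=\Bigl(-1,-2,\dots,-(d-1),\frac{d(d-1)}2\Bigr)^\top\in E .
\]
The $u_i$ sum to zero and generate $E$ as a convex cone. The convex cone generated by the $u_l$ with $l\neq i$ is
\[
 G_i=\{y\in E:y^{(i)}=\min\nolimits_l y^{(l)}\}.
\]
Split $\{1,\dots,dk\}$ into sets $B_1,\dots,B_d$ of size $k$. For $R\geq1$, consider the sample
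\begin{equation}\label{eq:sample}
 x_j=
 \begin{cases}
 (z_j,\,Ru_i)& j\in B_i,\ 1\leq i\leq d,\\
 (z_j,\,u_i/R)& j=dk+i,\ 1\leq i\leq r,\\
 (z_j,\,0)& n-k\leq j\leq n-1,\\
 (z_n,\,w)& j=n.
 \end{cases}
\end{equation}
Write $D(R)$ for its region $D_{k+1}$.

As $R\to\infty$, the convex hull of the points with $j>dk$ tends to the triangle
\[
 \Delta=\conv\{(a,0),(z_{n-1},0),(z_n,w)\}.
\]
Since $b\leq z_{n-1}$, the section of $\Delta$ at a height $t\in[a,b]$ is the segment $[0,\theta(t)w]$, where $\theta(t)=(t-a)/(z_n-a)$. Let $P=\bigcap_i([0,w]+G_i)$. The $G_i$ are cones with intersection $\{0\}$, so
\begin{equation}\label{eq:K}
 K:=\{(t,y):t\leq b\}\cap\bigcap_{i=1}^d\bigl(\Delta+(\{0\}\times G_i)\bigr)
 =\{(t,\theta(t)y):a\leq t\leq b,\ y\in P\}.
\end{equation}
By Lemma \ref{lem:base} below, $K$ is a compact $d$-dimensional pyramid. Its section at height $t$ has volume proportional to $(t-a)^{d-1}$. Its centroid therefore has height $(a+db)/(d+1)=W(z)$.

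\medskip
\emph{Step 1: for large $R$, no point has depth greater than $k+1$.}
Only $k+1$ sample points have height greater than $c$, which settles every $p=(t,y)$ with $t>c$. If $t\leq c$, choose $i$ with $y^{(i)}\geq0$. For each $\tau>0$, the halfspace
\[
 H_i=\{(t',y'):{y'}^{(i)}\geq\tau(t'-c)\}
\]
contains $p$ and misses $x_{n-k},\dots,x_{n-1}$. By assumption, $r<d$ or $a=c$.

If $r<d$, take $\tau$ so small that $H_i$ misses every sample point whose $i$th coordinate in $E$ is negative. The points left are those indexed by $B_i$, the point $x_{dk+i}$ if $i\leq r$, and the point $x_n$ if $i=d$. Since $r<d$, there are at most $k+1$ of them.

If $a=c$, fix $\tau$ with $\tau(z_n-c)>w^{(d)}$, and let $R>d\tau(c-z_1)$. Then $H_i$ misses $x_n$. For $l\neq i$ we have $u_l^{(i)}=-1/d$, so $H_i$ misses the points indexed by $B_l$ and, if $l\leq r$, the point $x_{dk+l}$. Again at most $k+1$ points are left.

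Hence $D(R)$ is the deepest region for large $R$.

\medskip
\emph{Step 2: the sets $D(R)$ are uniformly bounded, and all their limit points as $R\to\infty$ lie in $K$.}
Let $p=(t,y)\in D(R)$, so that $z_1\leq t\leq b$. For each $i$, taking $I=B_i$ in \eqref{eq:hull} gives
\begin{equation}\label{eq:decomp}
 p=(1-\mu)p'+\mu p'',\qquad 0\leq\mu\leq1,
\end{equation}
with $p'\in\conv\{x_j:j>dk\}$ and $p''\in\conv\{x_j:j\leq dk,\ j\notin B_i\}$. The point $p'$ and the height of $p''$ are bounded independently of $R$. The component $g$ of $\mu p''$ in $E$ belongs to $G_i$ and has $g^{(i)}=-\mu R/d$.

Since $g\in G_i$, the differences $y^{(i)}-y^{(l)}$ are bounded above independently of $R$. This holds for all $i$ and $l$, and $y\in E$, so $y$ is bounded. Then $g$ is bounded too, and $\mu=O(1/R)$. By \eqref{eq:decomp}, every limit point lies in $\Delta+(\{0\}\times G_i)$ for each $i$, and hence in $K$.

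\medskip
\emph{Step 3: each interior point of $K$ belongs to $D(R)$ for all large $R$.}
Fix $I$ with $|I|=k$, and let $Q_R=\conv\{x_j:j\notin I\}$. Let $Q$ be the convex set of all limits $\lim_{R\to\infty}p_R$ with $p_R\in Q_R$. If $p_R\to p$, $j\in B_i\setminus I$ and $\rho\geq0$, then
\[
 \Bigl(1-\frac\rho R\Bigr)p_R+\frac\rho R\,x_j\longrightarrow p+(0,\rho u_i).
\]
So $Q$ is closed under adding $(0,\rho u_i)$ whenever $B_i\neq I$.

If $I=B_i$ for some $i$, then $Q\supset\Delta$, and therefore $Q\supset\Delta+(\{0\}\times G_i)\supset K$. Otherwise $Q$ is closed under adding any element of $\{0\}\times E$. In this situation, averaging one undeleted point from each $B_i$ gives a point $(t_0,0)\in Q$ with $t_0\leq a$. Also one of $x_{n-k},\dots,x_n$ is undeleted, and it is a point of $Q$ of height at least $b$. Hence $Q\supset[a,b]\times E\supset K$.

Now let $p$ be interior to $K$, and take a $d$-simplex in $K$ with $p$ in its interior. Its vertices are limits of points of $Q_R$, so $p\in Q_R$ for large $R$. There are finitely many sets $I$, so the claim follows from \eqref{eq:hull}.

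\medskip
By Steps 2 and 3, the indicator of $D(R)$ converges to that of $K$ off the boundary of $K$, and all these sets lie in one bounded set. By dominated convergence, $D(R)$ has positive volume for large $R$, which makes $S$ nonsingular, and its centroid tends to that of $K$. Together with Step 1, this gives $v^\top\medx\to W(z)=U(z)$. \qed

\medskip

\begin{lemma}\label{lem:helly}
In the setting of Theorem \ref{thm:proj}(i), $D_{k+1}$ meets the halfspace $H=\{p:v^\top p\leq z_{dk+1}\}$.
\end{lemma}
\begin{proof}
Consider $H$ together with the sets $\conv\{x_i:i\notin I\}$, $|I|=k$. Any $d+1$ of these hulls share a sample point, because $(d+1)k<n$. Any $d$ of them share a sample point with $H$, because $H$ contains at least $dk+1$ sample points. Helly's theorem says that finitely many convex sets in $\R^d$ have a common point if every $d+1$ of them do. The lemma now follows from \eqref{eq:hull}.
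\end{proof}

\begin{lemma}[Minkowski--Radon]\label{lem:centroid}
Let $L\subset\R^d$ be nonempty, compact and convex, with centroid $g$. Let $a$ and $b$ be the minimum and maximum of $v^\top p$ on $L$. Then
\[
 v^\top g\leq\frac{a+db}{d+1}.
\]
If $a<b$ and equality holds, then $L\cap\{p:v^\top p=b\}$ has dimension $d-1$.
\end{lemma}
\begin{proof}
We may assume $0\in L$ and $0=a<b$. Let $m=\dim L$. For a unit vector $\xi$ in the span of $L$, let $\rho(\xi)=\max\{\rho\geq0:\rho\xi\in L\}$. In polar coordinates,
\[
 v^\top g=\frac m{m+1}\,\frac{\int\rho(\xi)^m\,v^\top(\rho(\xi)\xi)\,\mathrm d\xi}{\int\rho(\xi)^m\,\mathrm d\xi}
 \leq\frac{mb}{m+1}\leq\frac{db}{d+1}.
\]
Equality requires $m=d$ and $v^\top(\rho(\xi)\xi)=b$ for almost every $\xi$ with $\rho(\xi)>0$. The convex hull of $0$ and the face at height $b$ then has positive volume, so that face has dimension $d-1$.
\end{proof}

\begin{lemma}\label{lem:base}
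The set $P=\bigcap_{i=1}^d([0,w]+G_i)$ is compact and convex, and it has nonempty interior in $E$.
\end{lemma}
\begin{proof}
Clearly $P$ is closed and convex. A point $y\in E$ belongs to $P$ if and only if, for each $i$, there is $\rho_i\in[0,1]$ such that the $i$th coordinate of $y-\rho_iw$ is a smallest one. With $M=\max_l|w^{(l)}|$, this gives $y^{(i)}-y^{(l)}\leq2M$ for all $i$ and $l$. Thus $P$ is bounded.

Now take
\[
 y^{(l)}=\frac{(w^{(l)}+M)^2}{4M}-\kappa,\qquad \rho_i=\frac{w^{(i)}+M}{2M}\in[0,1],
\]
with $\kappa$ chosen so that $y\in E$. The coordinates of $w$ are distinct, so for $l\neq i$,
\[
 (y-\rho_iw)^{(l)}-(y-\rho_iw)^{(i)}=\frac{(w^{(l)}-w^{(i)})^2}{4M}>0 .
\]
These strict inequalities persist near $y$, so $y$ is an interior point of $P$.
\end{proof}

\section{Proof of Theorem \ref{thm:scale}}
\label{sec:scale}
Let $z$ be the ordered projected sample. Replacing the entries in a block of $z$ by their average preserves $\bar z$. It does not increase $\sigma$, because the new vector is an average of permutations of $z$. Note also that $\sigma$ is unchanged by adding a constant vector.

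Averaging over the first $n-q$ and the last $q$ entries gives a constant vector plus a nonnegative multiple of $\chi$, and it preserves $\alpha^\top z$. Hence
\begin{equation}\label{eq:C1}
 z_{n-q+1}-\bar z\leq\alpha^\top z-\bar z\leq C_1\sigma(z).
\end{equation}
If $r\geq1$, average instead over consecutive blocks of sizes $dk$, $r$ and $k+1$. This gives a constant vector plus a nonnegative multiple of some $\zeta(t)$ with $0\leq t\leq1$. It does not decrease $W$, since $z_{dk+1}$ and $z_{n-k}$ are the smallest entries of their blocks. Taking $t=1$ shows that $C_2>0$, so
\[
 W(z)-\bar z\leq C_2\sigma(z).
\]
Theorem \ref{thm:proj}(i), applied to $v$ and $-v$, now gives the inequality with $C=\max\{C_1,C_2\}$.

Conversely, the simplex sample used for Theorem \ref{thm:main}(i) shows that any valid $C$ is at least $C_1$. Each $\zeta(t)$ satisfies the assumption of Theorem \ref{thm:proj}(ii), and $U(\zeta(t))\geq(t+d)/(d+1)$. So any valid $C$ is at least $C_2$.

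Finally, $n\geq d^2$ is equivalent to $d\leq k+1$. If this holds, or if $r=0$, then \eqref{eq:easy} and \eqref{eq:C1} show that $C_1$ is itself valid. \qed

\end{document}
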